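# Exact Maximin Share Ratios for Two Groups, for All but Four Pairs of Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of their maximin shares the members of two groups can be guaranteed when each group receives a common bundle of indivisible goods. For additive utilities, Suksompong identified the group sizes that admit a positive ratio and asked for the best ratio. We determine it for all sizes except $(n,1)$ with $10\le n\le 13$. Our main result is a closed formula for a group of $n\ge14$ agents facing a single agent. The ratio is asymptotic to $\sqrt{2/n}$, and it is attained by a family of examples that improves the earlier upper bound for a quarter of all $n$. For monotone subadditive utilities we determine the best ratio for every pair of sizes. For sizes $(n,1)$ it is asymptotic to $1/\sqrt n$.

## 1 Introduction

Indivisible goods are often divided between families or departments, whose members use the same bundle but disagree about its value. A standard benchmark for each member is her *maximin share* [2]. With two groups, this is the utility she can secure by splitting the goods in two and keeping the worse part. We ask for the largest fraction $\alpha(n_1,n_2)$ of this share that can always be given to everyone when the groups have sizes $n_1\ge n_2$ and utilities are additive.

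The question is due to Suksompong [9]. He proved that the ratio is positive exactly for the sizes $(n,1)$, $(2,2)$ and $(3,2)$. He also showed that $2/3\le\alpha(2,1)\le3/4$, and that for $n\ge2$,
$$\frac{2}{n+1}\le\alpha(n,1)\le\frac1{\lfloor f(n)/2\rfloor},\tag{1}$$
where $f(n)$ is the largest integer with $\binom{f(n)}2\le n$. He left open both the exact ratios and the asymptotic behavior of $\alpha(n,1)$.

Later work mostly changed the fairness requirement. Segal-Halevi and Suksompong [8] satisfy only a fraction of each group, while Manurangsi and Suksompong [7] compute shares with additional bundles. Kyropoulou et al. [6] studied envy-freeness up to one good (EF1) and connected it to generalized Kneser graphs. EF1 allocations are now known to exist for two couples [5] and, by a theorem of Alipour and Jafari [1], for two groups with at most five agents in total. EF1 implies half of the maximin share, so this settles the sizes $(2,2)$ and $(3,2)$. It does not help with large groups, as EF1 can already fail for sizes $(6,1)$ [6]. We know of no published improvement on (1) for large $n$.

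### 1.1 Our Results

For $n\ge6$, let $t$ be the largest integer with $2t(t+1)\le n$, and put
$$r=\max\left\{0,\binom{2t+2}{2}-n\right\},\qquad \rho(n)=\frac{1}{t+\frac1{r+1}}.\tag{2}$$
Note that $0\le r\le t+1$. We prove that $\alpha(n,1)=\rho(n)$ for all $n\ge 14$. The first values are as follows.

| $n$ | 14 | 15–23 | 24 | 25 | 26 | 27 | 28–39 | 40 |
|---|---|---|---|---|---|---|---|---|
| $\alpha(n,1)$ | 2/5 | 1/3 | 5/16 | 4/13 | 3/10 | 2/7 | 1/4 | 6/25 |

In this range, the upper bound in (1) is therefore exact precisely when $r=0$, which holds for three quarters of all $n$. We also show that $\alpha(2,1)=2/3$, so the algorithm of [9] for that case is optimal, and that $\alpha(n,1)=1/2$ for $3\le n\le9$. For $10\le n\le13$ we obtain bounds but not the exact value. These results are in Section 3.

For $n\ge15$, the limit is the single agent's ratio. She cannot be guaranteed more than $\rho(n)$ even if the group members ask only for positive utility. Yet she can be given $\rho(n)$ while each of them keeps a third of her own share.

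In Section 4 we turn to monotone subadditive utilities. There the best ratio for sizes $(n,1)$ with $n\ge2$ is $1/\ell$, where $\ell$ is the largest integer with $\ell(\ell-1)\le n$. The remaining sizes follow from known results.

## 2 Preliminaries

Let $G$ be a finite set of goods. An allocation gives a subset of $G$ to one group and its complement to the other. Every agent evaluates the whole bundle of her group. Until Section 4, utilities are nonnegative and additive.

**Definition 1.** The *maximin share* of an agent with utility $u$ is
$$\max_{S\subseteq G}\min\{u(S),u(G\setminus S)\}.$$
A pair $(S,G\setminus S)$ attaining the maximum is a *maximin partition*. We write $\alpha(n_1,n_2)$ for the largest $\alpha\le1$ such that every instance with these group sizes has an allocation giving each agent at least $\alpha$ times her maximin share.

The ratio is nonincreasing in each group size, since agents can be duplicated.

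For sizes $(n,1)$, we call the agents of the first group *members*. Member $i$ has utility $u_i$ and maximin share $\mu_i$. The *single agent* has utility $v$ and maximin share $\mu$.

A family of sets is *2-intersecting* if $|R\cap R'|\ge2$ for all sets $R,R'$ in it, including when $R=R'$.

## 3 Two Groups with Additive Utilities

**Theorem 1.** *For additive utilities and $n_1\ge n_2$, the best ratio is as given in Table 1.*

| Group sizes | Best ratio | Source |
|---|---|---|
| $(1,1)$ | $1$ | Cut-and-choose |
| $(2,1)$ | $2/3$ | Proposition 1; lower bound from [9] |
| $(n,1)$, $3\le n\le9$ | $1/2$ | Proposition 1, Theorem 3 |
| $(n,1)$, $10\le n\le13$ | Between $2/5$ and $\rho(n)$ | Theorems 2 and 3 |
| $(n,1)$, $n\ge14$ | $\rho(n)$ | Theorems 2, 3 and 4 |
| $(2,2)$, $(3,2)$ | $1/2$ | Proposition 2, from [1, 9] |
| All others | $0$ | [9] |

*Table 1. Best ratios for two groups with additive utilities.*

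### 3.1 Limits on the Approximation

We begin with two small examples.

**Proposition 1.** *We have $\alpha(2,1)\le2/3$ and $\alpha(3,1)\le1/2$.*

*Proof.* Both examples have four goods $g_1,\dots,g_4$. For the first, take
$$u_1=(3,1,1,1),\qquad u_2=(1,3,1,1),\qquad v=(2,2,1,1).$$
All maximin shares equal 3. If the single agent gets more than 2, her bundle contains $g_i$ for some $i\in\{1,2\}$ and at least one other good. Member $i$ then gets at most 2.

For the second, take
$$u_1=(2,1,0,1),\quad u_2=(0,2,1,1),\quad u_3=(1,0,2,1),\quad v=(1,1,1,1).$$
All maximin shares equal 2. The single agent needs two goods to get more than 1. Each of the six pairs of goods is worth 3 to some member, who is then left with at most 1. ∎

The general construction uses a device from [9]. A member *guards* a pair of goods if she values each of them at 1 and all other goods at 0. Her maximin share is 1, and she gets nothing if the single agent takes both goods.

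In [9], every pair is guarded and the single agent values all goods equally. By making her values unequal, we can leave some pairs unguarded.

**Theorem 2.** *For every $n\ge6$ there is an instance with sizes $(n,1)$ and positive maximin shares in which every allocation that gives all members positive utility gives the single agent at most $\rho(n)\mu$. In particular, $\alpha(n,1)\le\rho(n)$.*

*Proof.* Let $t$ and $r$ be as in (2). There are $2t+2$ goods, which the single agent values as follows:

- $2t+1-r$ large goods, worth $r+1$ each;
- $r$ medium goods, worth $r$ each;
- one small good, worth 1.

Since $r\le t+1$, there are at least $t$ large goods. The small good together with $t$ large goods is worth $t(r+1)+1$. The remaining goods are worth $(t+1-r)(r+1)+r^2$, which is the same amount. Hence $\mu=t(r+1)+1$.

Assign a guard to every pair except the $r$ pairs consisting of the small good and a medium good. This uses $\binom{2t+2}2-r\le n$ members, and any further members are duplicates.

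If all members have positive utility, the single agent holds no guarded pair. Any three goods contain a guarded pair, so she holds at most one good or exactly one unguarded pair. Her utility is thus at most $r+1=\rho(n)\mu$. ∎

For example, when $n=24$ the single agent's values are $(5,5,5,4,4,4,4,1)$. Her share is 16, and she can be held to 5.

### 3.2 Approximation via 2-Intersecting Families

A graph of chromatic number $p$ has at least $\binom p2$ edges. This limits what guards can do, but a general member may object to a much more complicated family of bundles. The next lemma shows that the same count holds when each edge is replaced by an arbitrary 2-intersecting family.

Covers by such families are the colorings of generalized Kneser graphs, studied by Frankl [3] and brought to group fair division in [6]. Here we need a bound that allows sets of arbitrary and unequal sizes.

**Lemma 1.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be 2-intersecting families of subsets of a finite set $V$. Call a set* free *if it contains no set from any of the families. Then $V$ has a partition into $p$ nonempty free sets, for some $p$ with $\binom p2\le n$.*

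*Proof.* One-element sets are free, so there is a least number $p$ of free sets that partition $V$. We show that $n\ge\binom p2$ by induction on $|V|$. The case $V=\emptyset$ is trivial.

Delete from the families every set that properly contains a set of some family, and then discard empty families. This does not change which sets are free. Every proper subset of a remaining set is now free.

Call $S\subseteq V$ *sparse* if each family has a set $R$ with $|R\cap S|\le1$. One-element sets are sparse. Every sparse set is free: if $S$ contains some $R'\in\mathcal F_i$, then $|R\cap S|\ge|R\cap R'|\ge2$ for all $R\in\mathcal F_i$.

Choose an inclusion-maximal sparse set $S$, which is nonempty. Let $D$ be the set of indices $i$ such that $S$ meets every set of $\mathcal F_i$. For each $i\in D$, fix $R_i\in\mathcal F_i$ with $|R_i\cap S|=1$. The set $R_i\setminus S$ is free, being a proper subset of $R_i$.

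Let $g\in V\setminus S$. Since $S\cup\{g\}$ is not sparse, there is an $i$ such that every set of $\mathcal F_i$ has at least two elements in $S\cup\{g\}$. Then $i\in D$ and $g\in R_i$. So the free sets $S$ and $R_i\setminus S$, for $i\in D$, cover $V$. Subsets of free sets are free, and hence $|D|\ge p-1$.

On the other hand, partitioning $V\setminus S$ requires at least $p-1$ free sets. At most $n-|D|$ families have a set contained in $V\setminus S$. Applying the induction hypothesis to these sets gives $n-|D|\ge\binom{p-1}2$. Therefore $n\ge(p-1)+\binom{p-1}2=\binom p2$. ∎

**Lemma 2.** *For each member $i$, the family $\mathcal B_i=\{S\subseteq G: u_i(G\setminus S)<\mu_i/2\}$ is 2-intersecting.*

*Proof.* Suppose that $S,S'\in\mathcal B_i$ share at most one good. Then one part of a maximin partition of $i$ avoids $S\cap S'$, so it lies in $(G\setminus S)\cup(G\setminus S')$. This gives $\mu_i\le u_i(G\setminus S)+u_i(G\setminus S')<\mu_i$, a contradiction. ∎

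**Theorem 3.** *Let $\ell$ be a positive integer with $n<\binom{\ell+1}2$. Every instance with sizes $(n,1)$ has an allocation that gives each member at least half of her maximin share and gives the single agent at least $2\mu/\ell$.*

*Proof.* By Lemmas 1 and 2, $G$ has a partition into at most $\ell$ parts, none of which lies in any $\mathcal B_i$. Give the single agent her favorite part. It is worth at least $v(G)/\ell\ge2\mu/\ell$. ∎

Taking $\ell=4$ gives $\alpha(n,1)\ge1/2$ for $n\le9$. Taking $\ell=5$ gives $\alpha(n,1)\ge2/5=\rho(14)$ for $n\le14$.

### 3.3 Approximation via the Single Agent's Maximin Partition

Theorem 3 uses only the inequality $v(G)\ge2\mu$. To obtain the exact formula, we use the fact that the goods actually split into two sides worth at least $\mu$ each. We subdivide each side and offer the single agent one piece from each.

For sequences $x=(x_1,\dots,x_p)$ and $y=(y_1,\dots,y_q)$, call a pair $(i,j)$ *heavy* if $x_i+y_j\ge1$ and *light* otherwise. Let $h(x,y)$ be the number of heavy pairs, and put
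$$N_t(x,y)=\binom{\max\{p,q\}}2+\binom{t+1}2+h(x,y).$$

**Lemma 3.** *Let $t\ge1$ be an integer and let $T\ge t$. Suppose that an instance with sizes $(n,1)$ has no allocation giving each member $i$ at least $\mu_i/3$ and the single agent at least $\mu/T$. Then $n\ge N_t(x,y)$ for some sequences $x,y$ with entries in $[0,1)$, each of which sums to $T$.*

*Proof.* We have $\mu>0$, since otherwise the group could take everything. Members with share zero are always satisfied, so we discard them.

*Normalization.* Let $(P,Q)$ be a maximin partition of the single agent. Rescale $v$ separately on $P$ and on $Q$ to obtain an additive weight $w$ with $w(P)=w(Q)=T$. Then $w(S)\ge1$ implies $v(S)\ge\mu/T$.

In the same way, rescale each $u_i$ so that both parts of a maximin partition of $i$ are worth exactly 1. The resulting function $\bar u_i$ satisfies $\bar u_i\le u_i/\mu_i$ and $\bar u_i(G)=2$, and it values every good at most 1.

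Say that $i$ *objects* to $S$ if $\bar u_i(S)>5/3$, or equivalently $\bar u_i(G\setminus S)<1/3$. By hypothesis, some member objects to every set of weight at least 1.

*Four types of members.* We classify the members and associate families of sets with three of the types.

- A *$P$-member* has $\bar u_i(P)>5/3$. Her family is
$$\{X\subseteq P:\bar u_i(P\setminus X)<1/3\}.$$
The intersection of two such sets has value greater than $5/3-2/3=1$, so the family is 2-intersecting.

- A *$Q$-member* has $\bar u_i(Q)>5/3$. Her family is defined symmetrically on $Q$.

- A *linking member* values some good of $P$ and some good of $Q$ at more than $1/3$ each.

- Every other member is *diffuse*. Let $c_P$ and $c_Q$ be her largest values for one good of $P$ and of $Q$. One of these is at most $1/3$, so $c_P+c_Q\le4/3$. She has two families,
$$\Big\{X\subseteq P:\bar u_i(X)>\tfrac{\bar u_i(P)+c_P}2\Big\}\quad\text{and}\quad\Big\{Y\subseteq Q:\bar u_i(Y)>\tfrac{\bar u_i(Q)+c_Q}2\Big\}.$$
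Two sets of the first family have an intersection of value greater than $c_P$, so they share at least two goods. The second family is 2-intersecting for the same reason.

The types are disjoint. Let $n_P,n_Q,n_L,n_D$ be their sizes.

*Each side has many members of its own.* Suppose that $X\subseteq P$ has $w(X)\ge1$. A member who objects to $X$ is a $P$-member, and $X$ belongs to her family. Hence any subset of $P$ that is free for the families of the $P$-members has weight less than 1.

A partition of $P$ into such sets has more than $T\ge t$ parts. Lemma 1, and the same argument on $Q$, give
$$n_P,\,n_Q\ge\binom{t+1}2.\tag{3}$$

*Subdividing the sides.* Now apply Lemma 1 on each side to all the families on that side. We obtain partitions $P_1,\dots,P_p$ of $P$ and $Q_1,\dots,Q_q$ of $Q$ into free sets, with
$$\binom p2\le n_P+n_D,\qquad\binom q2\le n_Q+n_D.\tag{4}$$
Put $x_a=w(P_a)$ and $y_b=w(Q_b)$. By the preceding step these numbers lie in $[0,1)$, and both sequences sum to $T$.

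Consider a bundle $P_a\cup Q_b$. No $P$-member objects to it, because $\bar u_i(P\setminus P_a)\ge1/3$. Likewise, no $Q$-member objects. No diffuse member objects either, because
$$\bar u_i(P_a\cup Q_b)\le\frac{2+c_P+c_Q}2\le\frac53.$$

Finally, a linking member can object only to bundles that contain both of the goods in her definition. Exactly one bundle $P_a\cup Q_b$ contains them. Every heavy pair requires an objection, so $n_L\ge h(x,y)$.

Assume by symmetry that $p\ge q$. Combining the last inequality with (3) and (4) gives
$$n\ge(n_P+n_D)+n_Q+n_L\ge N_t(x,y).\qquad∎$$

It remains to bound $N_t(x,y)$ from below, which is a question about numbers alone.

**Lemma 4.** *Let $t\ge3$ and $1\le s\le t+1$ be integers. Put $\delta=1/(s+2)$ if $s\le t$, and $\delta=0$ if $s=t+1$. If $x$ and $y$ have entries in $[0,1)$ and each sums to $t+\delta$, then*
$$N_t(x,y)\ge\binom{2t+2}2-s.$$

*Proof.* Write $M=\binom{2t+2}2$, $N=N_t(x,y)$, $h=h(x,y)$ and $m=\max\{p,q\}$. Sort both sequences in nonincreasing order. All entries are below 1, so $p,q\ge t+1$.

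We first find an integer $k$ with
$$t+1\le k\le\min\{m,2t+1\}\qquad\text{and}\qquad h\ge k(2t+1-k).$$
If $m\ge2t+1$, take $k=2t+1$. Otherwise, pad both sequences with zeros to length $2t$. Then
$$\sum_{i=1}^{2t}(x_i+y_{2t+1-i})=2(t+\delta)\ge2t,$$
so $x_i+y_j\ge1$ for some $i,j$ with $i+j=2t+1$. Both entries are positive, so neither comes from the padding. All pairs in $\{1,\dots,i\}\times\{1,\dots,j\}$ are heavy, and we take $k=\max\{i,j\}$.

We have $\binom k2+k(2t+1-k)=\binom{2t+1}2-\binom{2t+1-k}2$ and $\binom{2t+1}2=M-(2t+1)$. Therefore
$$N\ge M-(2t+1)+\binom{t+1}2-\binom{2t+1-k}2+\left[\binom m2-\binom k2\right].\tag{5}$$
The term in brackets is nonnegative. We distinguish four cases.

*Case 1: $k\ge t+3$.* Since $\binom{t+1}2-\binom{t-2}2=3t-3$, inequality (5) gives $N\ge M+t-4\ge M-1$.

*Case 2: $k=t+2$.* Now (5) gives $N\ge M-2$. The claim can fail only if $s=1$ and $N=M-2$. In that event $\delta=1/3$, $m=t+2$, and the rectangle found above contains all the heavy pairs.

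By symmetry, let $i=t+2$ and $j=t-1$. Then $p=t+2$, so
$$x_1\ge\frac{t+1/3}{t+2}\ge\frac23.$$
The pair $(1,t)$ is light, so $y_t<1/3$. As $q\le t+2$, the sum of $y$ is less than $(t-1)+3\cdot\frac13=t$. This is a contradiction.

*Case 3: $k=t+1$ and $m\ge t+2$.* The term in brackets is at least $t+1$, so (5) gives $N\ge M$.

*Case 4: $p=q=t+1$.* Let $L$ be the number of light pairs. Then
$$N=t(t+1)+(t+1)^2-L=M-L,$$
so we must show that $L\le s$. We may assume $L\ge1$.

The deficits $1-x_i$ are positive and sum to $1-\delta$, as do the deficits $1-y_j$. A pair is light exactly when its two deficits sum to more than 1. Two light pairs therefore cannot differ in both coordinates. It follows that all light pairs agree in one coordinate, say the first, with common value $i$. Thus $L\le t+1$, which settles the case $s=t+1$.

Let $s\le t$. Since $1-x_i\le1-\delta$, every light pair $(i,j)$ has $1-y_j>\delta$. Hence $L\delta<1-\delta$, that is, $L<1/\delta-1=s+1$. ∎

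We can now match the examples of Theorem 2.

**Theorem 4.** *Let $n\ge15$. Every instance with sizes $(n,1)$ has an allocation that gives each member at least a third of her maximin share and gives the single agent at least $\rho(n)\mu$. Consequently, $\alpha(n,1)=\rho(n)$.*

*Proof.* Let $t$ and $r$ be as in (2). Then $t\ge2$, and $t\ge3$ if $r\ge1$. Suppose that no such allocation exists.

- If $r=1$, then $n<\binom{2t+2}2$ and $\rho(n)=2/(2t+1)$. This contradicts Theorem 3 with $\ell=2t+1$.

- If $r\ge2$, apply Lemma 3 with $T=t+1/(r+1)$, and then Lemma 4 with $s=r-1\le t$. We get $n\ge\binom{2t+2}2-(r-1)=n+1$, a contradiction.

- If $r=0$, put $t'=t+1\ge3$, so that $\rho(n)=1/t'$. Apply Lemmas 3 and 4 with $t'$ in place of $t$, with $T=t'$, and with $s=t'+1$. We get $n\ge\binom{2t'+2}2-(t'+1)=2t'(t'+1)$, which contradicts the choice of $t$.

So the allocation exists. Since $\rho(n)\le1/3$ for $n\ge15$, it shows that $\alpha(n,1)\ge\rho(n)$. Theorem 2 gives the reverse inequality. ∎

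### 3.4 Several Agents in Both Groups

The last positive entries of Table 1 follow directly from earlier work, and we include them for completeness.

An allocation is *EF1* if every agent, with own bundle $S$ and other bundle $S'$, has $u(S)\ge u(S'\setminus Z)$ for some set $Z$ of at most one good. Alipour and Jafari [1] proved that an EF1 allocation exists for two groups with at most five agents in total and arbitrary monotone utilities.

**Proposition 2.** *We have $\alpha(2,2)=\alpha(3,2)=1/2$.*

*Proof.* The upper bounds are in [9]. For the lower bounds, take an EF1 allocation and fix an agent. One part of her maximin partition avoids $Z$, so it lies in $S\cup(S'\setminus Z)$. Her share is therefore at most $u(S)+u(S'\setminus Z)\le2u(S)$. ∎

This completes the proof of Theorem 1.

## 4 Two Groups with Subadditive Utilities

We now allow all monotone utilities with $u(\emptyset)=0$ and $u(S\cup S')\le u(S)+u(S')$. Let $\alpha_{\mathrm{sub}}(n_1,n_2)$ be the best ratio for this class. The proofs of Lemma 2 and Proposition 2 use only these properties, so both statements remain valid.

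**Theorem 5.** *Let $n\ge2$, and let $\ell$ be the largest integer with $\ell(\ell-1)\le n$. Then $\alpha_{\mathrm{sub}}(n,1)=1/\ell$.*

*Proof.* For the upper bound, let $G$ be the union of disjoint sets $P$ and $Q$ of $\ell$ goods each, and put
$$v(S)=\max\{|S\cap P|,|S\cap Q|\}.$$
This utility is monotone and subadditive, and $\mu=\ell$. Assign a guard to each of the $\ell(\ell-1)$ pairs that lie within one side, with duplicates as needed. If all members have positive utility, the single agent holds at most one good from each side. Her utility is then at most 1.

For the lower bound, we may assume $\mu>0$. Let $(P,Q)$ be a maximin partition of the single agent. By Lemma 2, no family $\mathcal B_i$ contains both a subset of $P$ and a subset of $Q$. By symmetry, we may assume that at most $n/2$ of the families contain a subset of $P$.

Lemma 1 partitions $P$ into $p$ sets, none of which lies in any $\mathcal B_i$, with $\binom p2\le n/2$. Thus $p\le\ell$. By subadditivity, one of these sets is worth at least $\mu/\ell$ to the single agent, and we give it to her. Every member $i$ keeps at least $\mu_i/2\ge\mu_i/\ell$. ∎

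The other sizes need nothing new. Proposition 2 gives the ratio $1/2$ for $(2,2)$ and $(3,2)$, and the zero entries of Table 1 remain zero.

For $(1,1)$, the ratio is at least $1/2$ by monotonicity in the group sizes. It is at most $1/2$ by a standard example (see [4]). Arrange four goods in a $2\times2$ grid. One agent values a bundle by the largest number of its goods in one row, and the other by the largest number in one column. Both shares equal 2, and every row meets every column, so one agent gets at most 1. Hence $\alpha_{\mathrm{sub}}$ is determined for every pair of sizes.

## 5 Conclusion and Future Work

We have found the best maximin share ratio for two groups in all cases with subadditive utilities, and in all but four cases with additive utilities. For sizes $(n,1)$, additivity improves the ratio by a factor that tends to $\sqrt2$.

For $n=10,11,12,13$, our additive upper bounds are $1/2$, $1/2$, $4/9$ and $3/7$, while our lower bound is $2/5$. We conjecture that the upper bounds are exact. Lemma 3 cannot establish this, because it secures only a third of the share for the members.

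It would also be interesting to find the exact ratios for submodular utilities, which lie between our additive and subadditive values. Finally, our guarantees concern existence, and we have not addressed whether the optimal ratios can be attained in polynomial time.
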